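# Attaining oracle precision in stepped-wedge designs with large clusters: a sharp threshold for nonparametric covariate adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

When cluster sizes stay fixed, a consistent machine-learning adjustment in a stepped-wedge trial is asymptotically as precise as adjustment by the true outcome regression. We determine when this oracle precision can be reached with large clusters that differ in case mix. We consider $I\to\infty$ clusters, a fixed number of periods, $N$ individuals per cluster-period, and a partially linear model without contextual effects. The regression is $\alpha$-Hölder in $d$ covariates, and the cluster-specific covariate densities are bounded above and below but otherwise arbitrary. With $s=\alpha/d$, oracle precision is uniformly attainable if and only if $I/N^\gamma\to\infty$, where
$$\gamma=\max\Big\{0,\ \frac{1-2s}{1+2s},\ \frac1{2s}-2\Big\}.$$
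If $I/N^\gamma\to0$, every estimator has unbounded worst-case error relative to the oracle, even in Gaussian models with known variance components. Any learner that ignores cluster membership and predicts at the minimax rate needs the polynomially larger number $I\gg N^{1/(2s)}$, whichever fixed working correlation is used. We reach the threshold by adding a learned case-mix summary to an undersmoothed regression, and we obtain valid Wald inference.

**Keywords:** Case mix, cluster randomization, cross-fitting, minimax lower bound, undersmoothing.

## 1 Introduction

A stepped-wedge trial switches clusters from control to treatment at randomized times. The clusters are often hospitals or communities, which are few, large, and different in the people they serve. Precision can be gained by adjusting for individual covariates and by weighting observations according to their correlation. Hussey and Hughes (2007) introduced the standard random-intercept analysis. Efficient linear adjustment is treated by Su and Ding (2021) for cluster trials and by Roth and Sant'Anna (2023) for staggered roll-outs.

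More recent work uses machine learning. Wang et al. (2024) obtain efficient estimators for parallel trials with bounded cluster sizes. For stepped-wedge trials, Lyu and Wang (2026) combine a cross-fitted outcome prediction with quadratic inference functions (QIF; Qu et al., 2000). Under a partially linear model they show that the true regression is the best adjustment, and that mean-square consistency at any rate is enough to match it. The revised version of their paper uses this to support optimizing prediction and correlation weighting separately. These results hold the law of a cluster fixed, so they do not say how many clusters are needed for a given cluster size. In cluster surveys, Chiba and Morikawa (2026) give a sufficient condition for cross-fitting that involves the group size. We know of no necessary and sufficient condition.

This article gives one, in the model of Section 3. We construct an estimator with oracle precision when $I\gg N^\gamma$ and prove that no estimator has it otherwise. We also prove that tuning a pooled learner for prediction misses this threshold by a power of $N$. For example, with Lipschitz regressions in four covariates, such a learner needs $I\gg N^2$, whereas $I\gg N^{1/3}$ is necessary and sufficient.

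Several of our tools are borrowed. Undersmoothing with sample splitting follows Newey and Robins (2018) and McClean et al. (2024). Our second step is a penalized kernel version of the two-sample gradient method of Chen et al. (2024), with the cluster acting as the instrument. Mücke (2021) studies gradient descent on distributions, and our analysis uses the decomposition of Bach and Moulines (2013). The lower bounds build on the shared random perturbations of Robins et al. (2009), and Theorem 4 is in the spirit of Derumigny and Schmidt-Hieber (2023).

Section 2 describes the mechanism, and Section 3 gives the model. Sections 4 and 5 present the estimator and the results. Section 6 discusses limitations. All proofs are in the Supplementary Material below.

## 2 Motivating example

Suppose outcomes have a cluster intercept of variance $\tau^2$ and independent errors of variance one. After exact covariate adjustment, the $J$ cluster-period means have covariance $V=\tau^2\mathbf 1\mathbf 1^\top+\mathbf I/N$, so
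$$V^{-1}\succeq N(\mathbf I-\mathbf 1\mathbf 1^\top/J).$$
Treatment changes within clusters. Correlation weighting therefore gives a variance of order $1/(IN)$, however large $\tau^2$ is.

Now let $r$ be the error of a fitted regression, and let $p_i$ be the covariate density of cluster $i$. The error enters through its average over $N$ individuals, whose second moment is
$$E\Big(\int r\,p_i\Big)^2+\frac1N E\operatorname{Var}_{p_i}(r).$$
Consistency makes the second term negligible. The first does not shrink with $N$. When case mix varies, it acts as an additional random effect, and within-cluster contrasts do not cancel it because $r$ depends on the period. Its variance has to be made $o(1/N)$.

## 3 Definition and assumptions

Cluster $i$ receives a sequence $Z_i$ from a fixed finite set, with known probabilities $\pi_z>0$. Let $D(z)$ be the $J\times q$ treatment design matrix, centered so that $E D(Z_i)=0$, and put $D_i=D(Z_i)$. We assume that $E(D_i^\top D_i)$ is nonsingular. This covers the identifiable parameters $\beta\in\mathbb R^q$ of the constant, duration-specific, period-specific and saturated structures.

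Each cluster has $N\ge2$ places, such as beds. The occupant of place $k$ in period $j$ has covariates $X_{ijk}\in[0,1]^d$ and outcome
$$Y_{ijk}=(D_i\beta)_j+g_j(X_{ijk})+b_{ij}+e_{ijk}.\tag{1}$$
Occupants may stay or be replaced, so closed-cohort, open-cohort and cross-sectional sampling are all allowed. Fix $\alpha>0$ and $B\ge J(J+2)$.

**Assumption 1 (Superpopulation).** Clusters are independent and identically distributed (i.i.d.). Each has a latent pair $U_i=(p_i,b_i)$, where $b_i\in\mathbb R^J$ and $p_i$ is a density with $1/B\le p_i\le B$. Given $U_i$, the vectors $(X_{ijk},e_{ijk})_{j\le J}$ are i.i.d. over $k$, and each $X_{ijk}$ has density $p_i$.

**Assumption 2 (Randomization).** $Z_i$ is independent of $U_i$, the covariates and the errors.

**Assumption 3 (Residuals).** Let $\Sigma_b=\operatorname{Cov}(b_i)$, $\Sigma_e=\operatorname{Cov}(e_{i\cdot k})$ and $V=\Sigma_b+\Sigma_e/N$. Bars denote averages over $k$.

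1. $E(b_i\mid p_i)=0$, $\operatorname{Cov}(b_i\mid p_i)\preceq B\Sigma_b$ and $\operatorname{tr}\Sigma_b\le B$.
2. $E(e_{ijk}\mid U_i,X_{ijk})=0$, $E(e_{ijk}^2\mid U_i,X_{ijk})\le B$ and $\Sigma_e\succeq\mathbf I/B$.
3. $E|V^{-1/2}(b_i+\bar e_i)|^4\le B$.

**Assumption 4 (Smoothness).** $|\beta|\le B$, and each $g_j$ has $\alpha$-Hölder norm at most $B$.

The condition $E(b_i\mid p_i)=0$ excludes contextual effects, as do the optimality conditions of Lyu and Wang (2026). No smoothness is imposed on $p_i$, and $\Sigma_b$ may be singular. We write $\mathcal P_N$ for this class of laws and let $N=N_I$ be any sequence.

An oracle that knows $g$ can subtract $G_i=\{N^{-1}\sum_k g_j(X_{ijk})\}_{j\le J}$ from $\bar Y_i$. Generalized least squares then has asymptotic covariance $(IM)^{-1}$, where
$$M=E(D_i^\top V^{-1}D_i).$$
By the Gauss–Markov theorem, no choice of QIF bases acting on these adjusted means does better. We measure an estimator by its worst-case inflation
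$$\mathcal R(\hat\beta)=\lim_{L\to\infty}\ \limsup_{I\to\infty}\ \sup_{P\in\mathcal P_N,\ c\ne0}E_P\min\Big\{\frac{I(c^\top\hat\beta-c^\top\beta)^2}{c^\top M^{-1}c},\,L\Big\}.$$
*Oracle precision* means $\mathcal R(\hat\beta)\le1$. The truncation, which is usual in asymptotic minimax theory, keeps events of vanishing probability from determining $\mathcal R$.

Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,1]^d)$. We write $\langle f,P\rangle=\int f\,dP$ for a measure $P$, and $\|f\|_{\rm mix}^2=E\langle f,p_i\rangle^2\le B\|f\|^2$ for fixed $f$.

## 4 Estimators

We first describe a learner for a scalar problem with i.i.d. clusters $t$:
$$y_{tk}=h(x_{tk})+b_t+e_{tk},\qquad k=1,\dots,N.\tag{2}$$
Given a latent $U_t$ that determines $(p_t,b_t)$, the pairs $(x_{tk},e_{tk})$ are i.i.d., with $x_{tk}\sim p_t$ and $1/B\le p_t\le B$. We assume
$$E(b_t\mid p_t)=0,\quad E(b_t^2\mid p_t)\le\tau^2,\quad E(e_{tk}\mid U_t,x_{tk})=0,\quad E(e_{tk}^2\mid p_t,x_{tk})\le\sigma^2.$$
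The learner has two steps, each using its own $m$ clusters, and one tuning constant $\eta\in[1/m,1]$. Put $n=mN$.

There are $\kappa_l=2^{ld}$ dyadic cubes of level $l$. Let $\Pi_l$ be the orthogonal projection onto functions that are polynomials of degree at most $\lceil d/2\rceil$ on each of them. Let $l_0$ and $l_1$ be the largest levels with $\kappa_{l_0}\le\eta mN$ and $\kappa_{l_1}\le mN^2$.

### 4.1 Undersmoothed individual-level regression

For a dyadic cube $Q$, let $\psi_Q$ be a vector of basis polynomials, orthonormal under the uniform distribution on $Q$ and zero elsewhere. Call $Q$ *good* if
$$W_Q=\sum_{t,k}\psi_Q(x_{tk})\psi_Q(x_{tk})^\top\succeq\frac{n|Q|}{2B}\mathbf I.$$
Define $f(x)$ by the least-squares polynomial fit on the smallest good cube of level at most $l_0$ containing $x$. If there is none, set $f(x)=0$.

### 4.2 Learning a case-mix summary

Split each of the next $m$ clusters into two sets of $\lfloor N/2\rfloor$ individuals. Let $K$ be a positive semidefinite kernel, which we identify with its integral operator. Starting from $u_0=0$, let $\rho_t$ be the average of $y-f(x)-u_{t-1}(x)$ over the first set. Let $P_t''$ be the empirical covariate distribution of the second set. Define
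$$u_t=u_{t-1}+\rho_t\int K(\cdot,x)\,dP_t''(x)-\frac1NKu_{t-1},\qquad \bar u=\frac1m\sum_{t=0}^{m-1}u_t.\tag{3}$$
Thus the residuals of some individuals correct the predictions for other members of the same cluster. On average, the correction acts in the directions spanned by the case-mix densities.

We take $K=\sum_{l=l_0}^{l_1}\lambda_l\Delta_l$, where $\Delta_{l_0}=\Pi_{l_0}$, $\Delta_l=\Pi_l-\Pi_{l-1}$ for $l>l_0$, and
$$\lambda_l=\eta\min\Big\{1,\frac{\omega_lN}{\sqrt{m\kappa_l}}\Big\},\qquad\omega_l=\frac1{1+\min(l-l_0,\,l_1-l)}.\tag{4}$$
The finest level has about $mN^2$ cubes, which is $N$ times the number of individuals.

### 4.3 Cross-fitting and correlation weighting

Divide the clusters into two folds of nearly equal size, and set $m=\lfloor I\min_z\pi_z/8\rfloor$. Let $\mathcal E_i$ be the event that the fold not containing $i$ has at least $2m$ clusters in every sequence. Outside $\mathcal E_i$, set $\hat G_i=0$.

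On $\mathcal E_i$, train on that other fold. For each place, draw a period $j$ uniformly at random. Record the covariate $X_{ijk}$ and the $J$-vector with $JY_{ijk}$ in position $j$ and zeros elsewhere. For each sequence $z$, apply Sections 4.1 and 4.2 coordinatewise to its first $2m$ clusters, obtaining $f_z$ and $\bar u_z$.

Put $\hat f=\sum_z\pi_zf_z$ and $\hat u=\sum_z\pi_z\bar u_z$. Let $P_{ij}$ be the empirical covariate distribution of cluster-period $(i,j)$, and let $P_i=J^{-1}\sum_jP_{ij}$. The adjustment is
$$\hat G_{ij}=\langle\hat f_j,P_{ij}\rangle+\langle\hat u_j,P_i\rangle.$$
Finally, let $\hat V$ be the pooled within-sequence sample covariance of $\bar Y_i-\hat G_i$. Define
$$\hat M=\frac1I\sum_iD_i^\top\hat V^{-1}D_i,\qquad\hat\beta=\hat M^{-1}\frac1I\sum_iD_i^\top\hat V^{-1}(\bar Y_i-\hat G_i),$$
with $\hat\beta=0$ if an inverse does not exist.

## 5 Asymptotic results

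The first result applies to the second step alone. It allows any initial learner and needs no smoothness. For $u$ in the range of $K$, write $\|u\|_K=\|K^{-1/2}u\|$.

**Theorem 1.** *In model (2), let $r=h-f\in L^2$ be fixed. Let $K$ be a bounded positive semidefinite kernel of finite rank with $\|K\|_{\rm op}\le\eta$ and $m\|K\|_{\rm HS}^2\le\eta N^2$. Let $P$ be the empirical covariate distribution of a new cluster. There are $\eta_0,C>0$, depending only on $B$, such that for $\eta\le\eta_0$,*
$$E\langle r-\bar u,P\rangle^2\le C\Big[\eta\Big(\tau^2+\frac{\sigma^2}N\Big)+\frac{\|r\|^2}N+\inf_{u\in\operatorname{range}K}\Big\{\|r-u\|_{\rm mix}^2+\frac{\|u\|^2}N+\frac{\|u\|_K^2}m\Big\}\Big].$$

Without the second step, the error can be of order $\|r\|^2$. The Hilbert–Schmidt condition allows a projection of rank about $mN^2$, scaled by a small constant. If $r$ lies in its range, the contribution of $r$ falls to order $\|r\|^2(1/N+1/m)$.

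Let $s$ and $\gamma$ be as in the abstract, and put $\bar s=\min(s,1/2)$.

**Theorem 2.** *Under Assumptions 1–4, there are $\eta_0,C>0$, not depending on $I$, $N$ or the law, such that if $N^\gamma\le m$ and $1/m\le\eta\le\eta_0$, then*
$$E\{(\hat G_i-G_i)(\hat G_i-G_i)^\top\mid\mathcal E_i\}\preceq C\{\eta+\eta^{-2}(N^\gamma/m)^{\bar s}\}V.\tag{5}$$
*Suppose $I/N^\gamma\to\infty$, and take $\eta=(N^\gamma/m)^{\bar s/3}$. Then, uniformly over $\mathcal P_N$,*
$$\sqrt I\,M^{1/2}(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,\mathbf I),\qquad M^{-1/2}\hat MM^{-1/2}\xrightarrow{p}\mathbf I.$$
*In particular $\mathcal R(\hat\beta)=1$, and Wald intervals based on $(I\hat M)^{-1}$ are asymptotically valid.*

When $\alpha\ge d/2$, any diverging number of clusters suffices, however fast $N$ grows. The conclusions hold for every admissible $\eta$ that sends the factor in (5) to zero. If $N^\gamma\le I^{1-\delta}$ for some $\delta>0$, one can take $\eta=1/\log I$, and the estimator then does not depend on $\alpha$.

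For the converse, we use *Gaussian submodels* of $\mathcal P_N$. In these, the $e_{ijk}$ are independent standard normal and $b_i\sim\mathcal N(0,\Sigma_b)$ with $\Sigma_b$ known, independently of each other and of the covariates. Every place changes occupant at the same prescribed times, possibly never, and distinct occupants are independent draws from $p_i$.

**Theorem 3.** *Consider a Gaussian submodel in which $v^\top Mv\ge c_0N$ for a fixed unit vector $v$ and a constant $c_0>0$. Restrict the supremum in $\mathcal R$ to this submodel.*

1. *If $\liminf I/N^\gamma<\infty$, there is $c>0$ such that every estimator has $\mathcal R\ge1+c$.*
2. *If $\liminf I/N^\gamma=0$, every estimator has $\mathcal R=\infty$.*

The condition on $M$ always holds for $\Sigma_b=0$. By Section 2, it also holds for $\Sigma_b=\tau^2\mathbf 1\mathbf 1^\top+O(1/N)$ whenever some $D(z)v$ varies over periods. This includes the Hussey–Hughes model. Theorems 2 and 3 together give the main result.

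**Corollary 1.** *Under Assumptions 1–4, as $I\to\infty$, an estimator with oracle precision exists if and only if $I/N^\gamma\to\infty$.*

We now turn to learners tuned for prediction. Call a learner *pooled* if it uses only the unordered set of individual covariate–outcome records, and possibly independent randomization. With $n$ individuals, the minimax rate for squared prediction error is $n^{-2s/(1+2s)}$ (Stone, 1982).

**Theorem 4.** *Consider the closed-cohort Gaussian submodel with $\beta=0$ and $\Sigma_b=0$. Suppose a pooled learner, trained on whole clusters containing $n$ individuals in all, satisfies*
$$\textstyle\sum_jE\|\hat g_j-g_j\|^2\le C_0n^{-2s/(1+2s)}$$
*throughout this submodel. Cross-fit it over a fixed number of equal folds, and let $\hat G_{ij}=\langle\hat g_j,P_{ij}\rangle$. There is $c>0$ such that, for all large $n$, some law in the submodel satisfies*
$$\operatorname{Cov}\Big\{\sum_iD_i^\top Q(\bar Y_i-\hat G_i)\Big\}\succeq\Big\{1+c\Big(\frac N{I^{2s}}\Big)^{1/(1+2s)}\Big\}\operatorname{Cov}\Big\{\sum_iD_i^\top Q(\bar Y_i-G_i)\Big\}$$
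*simultaneously for all nonrandom $J\times J$ matrices $Q$.*

The matrices $Q$ include the true inverse covariance and every fixed combination of QIF bases for the cluster-period means. So the true regression remains the right target, but the best way to predict it is not the best way to adjust for it. Table 1 compares the two requirements.

**Table 1.** The order that $I$ must exceed to match the oracle.

| $\alpha/d$ | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 |
|---|---|---|---|---|---|
| Prediction-optimal pooled learner | $N$ | $N^{3/2}$ | $N^2$ | $N^{5/2}$ | $N^3$ |
| Best possible estimator | $1$ | $N^{1/5}$ | $N^{1/3}$ | $N^{1/2}$ | $N$ |

**Remark 1.** The two positive branches of $\gamma$ meet at $s=(\sqrt2-1)/2$ and come from different obstructions. Detail finer than $IN$ cells cannot be fitted locally. If case mix varies in about $I$ directions, this detail leaves a random effect of variance about $(IN)^{-2s}/I$. Detail finer than $IN^2$ cells is hidden even when case mix varies in few directions, because a typical cluster shares no cell with any other. It leaves a variance of about $(IN^2)^{-2s}$. The threshold is the condition that both are $o(1/N)$.

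## 6 Discussion

Randomization protects the estimating equations from bias under any cross-fitted adjustment, but it does not protect their precision. With large clusters, the relevant error of a learner is its average over the case mix of a new cluster. Corollary 1 gives the exact condition under which this error can be made negligible.

The results have limits. They assume equal cluster-period sizes and exclude continuous cluster-level covariates, contextual effects and treatment–covariate interactions. The threshold is a worst case over case-mix distributions and correlation structures. If every eigenvalue of $\Sigma_b$ is known to be much larger than $1/N$, we prove only that it is sufficient. We have not optimized constants or studied small-sample performance, and the repeated data splitting was chosen to keep the proofs short.

## Supplementary Material: Proofs

The notation $\lesssim$ and the constants $c,C$ may depend on $B,\alpha,d,J$ and the design. In Section A they depend only on $B$.

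### A. Proof of Theorem 1

**Part I (Reduction to gradient descent).** Write $u=K^{1/2}x$ with $x$ in the range of $K$, and define
$$F(x)=\|r-u\|_{\rm mix}^2+\|u\|^2/N.$$
This quadratic has Hessian $2A$, where $A=A_0+K/N$ and $A_0=E(K^{1/2}p\otimes K^{1/2}p)$. Since $\|p\|^2\le B$, we have $\operatorname{tr}A_0\le\eta B$. Hence $0\preceq A\preceq\mathbf I$ for small $\eta$.

The two sets in a cluster are independent given $U_t$, and $E(b_t\mid p_t)=0$. So (3) becomes
$$x_t=x_{t-1}-\tfrac12\nabla F(x_{t-1})+\zeta_t,$$
where $\zeta_t$ is $\rho_tK^{1/2}P_t''$ minus its conditional mean given the past. All second moments are finite, by induction on $t$.

Let $x_t^\circ$ be the iterates without noise. Then $x_t-x_t^\circ=\sum_{\nu\le t}(\mathbf I-A)^{t-\nu}\zeta_\nu$. For $a\in[0,1]$ we have $\sum_{t<m}a(1-a)^{2t}\le\varphi(a):=\min(ma,1)$. Orthogonality of martingale differences gives
$$\sum_{t<m}EF(x_t)\le\sum_{t<m}F(x_t^\circ)+\sum_{t=1}^mE\langle\zeta_t,\varphi(A)\zeta_t\rangle.\tag{6}$$

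For any comparator $x$, convexity and $A\preceq\mathbf I$ give
$$F(x_t^\circ)\le F(x)+\|x_{t-1}^\circ-x\|^2-\|x_t^\circ-x\|^2.$$
Also $F(0)\le2F(x)+2\|x\|^2$. The first sum on the right of (6) is therefore at most $3\{mF(x)+\|x\|^2\}$.

**Part II (Noise).** The Hoffman–Wielandt inequality bounds the Euclidean distance between the ordered eigenvalues of two symmetric matrices by their Hilbert–Schmidt distance. Since $\varphi$ is $m$-Lipschitz and $\varphi(a)^2\le ma$,
$$\|\varphi(A)\|_{\rm HS}\le\sqrt{m\eta B}+m\|K\|_{\rm HS}/N.$$
Hence $\operatorname{tr}\{K\varphi(A)\}\le(\sqrt B+1)\eta N$. Conditionally on the past, $U_t$ and the first set,
$$E\langle K^{1/2}P_t'',\varphi(A)K^{1/2}P_t''\rangle\le\langle p_t,Kp_t\rangle+\frac{B\operatorname{tr}\{K\varphi(A)\}}{\lfloor N/2\rfloor}\lesssim\eta.$$
Thus $E\langle\zeta_t,\varphi(A)\zeta_t\rangle\lesssim\eta E\rho_t^2$. Moreover,
$$E\rho_t^2\lesssim EF(x_{t-1})+\|r\|^2/N+\tau^2+\sigma^2/N.$$

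**Part III (Conclusion).** Insert these bounds in (6). For small $\eta$, the terms $\eta EF(x_{t-1})$ can be absorbed on the left. Dividing by $m$ and using convexity bounds $EF(\bar x)$, where $\bar u=K^{1/2}\bar x$, by the right side of the theorem. Finally,
$$E\langle r-\bar u,P\rangle^2\le E\|r-\bar u\|_{\rm mix}^2+\frac BNE\|r-\bar u\|^2\lesssim EF(\bar x)+\frac{\|r\|^2}N.\qquad\square$$

### B. Proof of Theorem 2

Hölder classes are nested, so we may assume $s\le1/2$. In Parts I and II, $h$ has bounded Hölder norm and $\sigma^2,\tau^2\lesssim1$.

**Part I (First step).** Write $f=f^h+f^\circ$, the fits to $h(x_{tk})$ and to $b_t+e_{tk}$. Both lie in the range of $\Pi_{l_0}$. We claim that
$$E\|h-f^h\|^2\lesssim\kappa_{l_0}^{-2s},\qquad E\|f^\circ\|^2\lesssim\eta,\qquad E\|f^\circ\|_{\rm mix}^2\lesssim\eta(\tau^2+1/N).\tag{7}$$

We use the matrix Chernoff bound (Tropp, 2012). It concerns independent positive semidefinite $a\times a$ matrices of norm at most $C$ whose sum has mean $\succeq\mu\mathbf I$. The sum fails to be $\succeq\mu\mathbf I/2$ with probability at most $ae^{-\mu/(8C)}$.

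Given the densities, $EW_Q\succeq(n|Q|/B)\mathbf I$. So $Q$ fails to be good with probability at most $Ce^{-cn|Q|}$. Let $\ell(x)$ be the number of levels climbed from $l_0$ to the cube used at $x$, with $\ell(x)=l_0+1$ if there is none. Then $P\{\ell(x)=\nu\}\le q_\nu$, where $q_0=1$ and $q_\nu=Ce^{-c2^\nu/\eta}$ for $\nu\ge1$. In particular,
$$\sum_{\nu\ge1}2^{\nu d}\sqrt{q_\nu}\lesssim\eta.$$
Let $n_Q$ count the observations in $Q$, and let $n_{tQ}$ count those from cluster $t$. Since $n|Q|\ge1$, the first four moments of $n_Q/(n|Q|)$ are bounded.

*Bias.* On $Q$, the function $h$ is within $C|Q|^s$ of a polynomial that the fit reproduces. If $Q$ is used at $x$, Cauchy–Schwarz gives
$$\{h(x)-f^h(x)\}^2\lesssim|Q|^{2s}\{1+n_Q/(n|Q|)\}.$$
If no cube is used, the squared error is $h(x)^2\lesssim1$. Its expectation is therefore at most $C\kappa_{l_0}^{-2s}\sum_{\nu\ge0}2^{\nu d}\sqrt{q_\nu}$.

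*Individual errors.* Condition on all densities and covariates. Within one level, the coefficient vectors fitted to the $e_{tk}$ on good cubes are centered and uncorrelated, with covariances at most $\sigma^2W_Q^{-1}$. Let $S_Q\subseteq Q$ be the set where $Q$ is used, and let $f_\nu$ be this fit restricted to $\{\ell=\nu\}$. Then
$$E\|f_\nu\|^2\lesssim\eta q_\nu,\qquad E\|f_\nu\|_{\rm mix}^2\lesssim E\sum_{Q\text{ of level }l_0-\nu}\frac{|S_Q|^2}{n|Q|}\le\frac{q_\nu}n\le\frac{\eta q_\nu}N.$$
Minkowski's inequality sums these bounds over $\nu$.

*Cluster effects.* Under the same conditioning, the $b_t$ are independent and centered, with variances at most $\tau^2$. The weight of $b_t$ in the fit at $x$ is at most $Cn_{tQ}/(n|Q|)$ in absolute value. At level $l_0$,
$$E\sum_t\frac{n_{tQ}^2}{(n|Q|)^2}\lesssim\frac1{n|Q|}+\frac1m\le2\eta.$$
On $\{\ell(x)=\nu\}$ with $\nu\ge1$, the inequality $\sum_tn_{tQ}^2\le n_Q^2$ bounds the corresponding expectation by $C\sqrt{q_\nu}$. This part of the fit thus has mean squared norm $\lesssim\eta\tau^2$, which proves (7).

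**Part II (Second step).** Since $\sum_l\omega_l^2\lesssim1$, the kernel (4) has $m\|K\|_{\rm HS}^2\lesssim\eta^2N^2$. For small $\eta$, Theorem 1 therefore applies conditionally on the first step.

Choose $u=\Pi_{l_1}(h-f^h)$. Then $r-u=(h-\Pi_{l_1}h)-f^\circ$. Also $E\|\Delta_lu\|^2\lesssim\kappa_l^{-2s}$, by (7) for $l=l_0$ and by smoothness for $l>l_0$. Put $\Lambda=N^\gamma/m\le1$. The definition of $\gamma$ gives
$$N(mN^2)^{-2s}\le\Lambda^{2s},\qquad N(mN)^{-2s}/m\le\Lambda^{1+2s}.\tag{8}$$
It follows that
$$E\|r-u\|_{\rm mix}^2\lesssim\eta\tau^2+\frac{\eta+\Lambda^{2s}}N,\qquad E(\|r\|^2+\|u\|^2)\lesssim\eta+\eta^{-1}\Lambda^{2s}.$$
For the remaining term,
$$\frac NmE\|u\|_K^2\lesssim\frac1\eta\Big\{\sum_l\frac{N\kappa_l^{-2s}}m+\sum_l\frac{\kappa_l^{1/2-2s}}{\omega_l\sqrt m}\Big\}.$$
By (8), the first sum is $\lesssim\eta^{-1}\Lambda^{1+2s}$. There are three cases for the second sum.

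- If $s<1/4$, level $l_1$ dominates, and the sum is $\lesssim N(mN^2)^{-2s}\le\Lambda^{2s}$.
- If $s>1/4$, level $l_0$ dominates, and the sum is $\lesssim m^{-1/2}\le\Lambda^{1/2}$.
- If $s=1/4$, use $1\le\kappa_l^{1/18}$. The sum is then $\lesssim(N^{1/4}/m)^{4/9}\le\Lambda^{4/9}$, because $\gamma=1/3$.

Each of these is at most $C\Lambda^s$. Hence
$$E\langle h-f-\bar u,P\rangle^2\lesssim\eta\tau^2+(\eta+\eta^{-2}\Lambda^s)/N.\tag{9}$$

**Part III (Proof of (5)).** Condition on the training sequences, and fix a unit vector $w\in\mathbb R^J$. The period drawn in Section 4.3 is independent of $U_i$ and the recorded covariate. So, in sequence $z$, the recorded vector has conditional mean $g(x)+D(z)\beta+b_i$. Its inner product with $w$ follows model (2), with
$$h=w^\top\{g+D(z)\beta\},\qquad\tau^2=Bw^\top\Sigma_bw,\qquad\sigma^2\lesssim1.$$
Both steps are linear in the outcomes given the covariates, so they commute with taking this inner product.

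Now decompose
$$w^\top(\hat G_i-G_i)=\langle w^\top(\hat f+\hat u-g),P_i\rangle+\sum_jw_j\langle\hat f_j-g_j,P_{ij}-P_i\rangle.$$
Since $\sum_z\pi_zD(z)=0$, Jensen's inequality and (9) bound the second moment of the first term. Every $P_{ij}$ has conditional mean $p_i$. By (7), the second term therefore has second moment at most
$$\frac CN\sum_jE\|\hat f_j-g_j\|^2\lesssim\frac{\eta+\eta^{-1}\Lambda^{2s}}N.$$
Finally, $w^\top Vw\ge w^\top\Sigma_bw+1/(BN)$, which gives (5).

**Part IV (Asymptotic normality).** Take any sequence of laws in $\mathcal P_N$. Both fold events have probability tending to one. Define
$$d_i=V^{-1/2}D_iM^{-1/2},\quad\epsilon_i=V^{-1/2}(b_i+\bar e_i),\quad\delta_i=V^{-1/2}(G_i-\hat G_i)\mathbf 1_{\mathcal E_i}.$$
The $d_i$ are centered. They are bounded, because $E(d_i^\top d_i)=\mathbf I$ and $\min_z\pi_z>0$. By (5), $E|\delta_i|^2\to0$. Together with the fourth-moment bound, this gives $V^{-1/2}\hat VV^{-1/2}\to\mathbf I$ in probability. The claim for $\hat M$ follows.

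Given the training fold, the pairs $(d_i,\delta_i)$ in the other fold are i.i.d., and $d_i$ is independent of $\delta_i$. Hence $I^{-1/2}\sum_id_i\otimes\delta_i=o_p(1)$. Also $I^{-1/2}\sum_id_i\otimes\epsilon_i=O_p(1)$. Therefore
$$\sqrt I\,M^{1/2}(\hat\beta-\beta)=I^{-1/2}\sum_id_i^\top\epsilon_i+o_p(1).$$
The summands have covariance $\mathbf I$ and bounded fourth moments, so Lyapunov's theorem applies. $\square$

### C. Proof of Theorem 3

Pass to a subsequence along which $I/N^\gamma\to\varrho$, the finite lower limit. Then $\gamma>0$, $s<1/2$ and $N\to\infty$. Fix $\iota\in(0,1)$ and $\Gamma>0$. The constants $C,C_1$ below depend on neither.

**Part I (A prior).** Choose a smooth $\phi$ with compact support in $(0,1)^d$ such that
$$|\phi|\le1,\qquad\int\phi=0,\qquad\int(1-\phi^2)^2\le\iota.$$
Divide the cube into $\kappa$ congruent cubic cells, and let $\phi_c$ be the rescaled copy of $\phi$ on cell $c$.

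There will be $R=\lceil I/\iota\rceil$ cluster types. Let $\xi_{rj}$, for $r\le R$ and $j\le J$, be i.i.d. with density $\cos^2(\pi\xi/2)$ on $(-1,1)$. This density has Fisher information $\pi^2$. Given $\xi$, independently for each cell $c$ and period $j$, draw a sign $H=H_{cj}$ and coefficients $\chi_r=\chi_{cjr}$ by one of two schemes.

- **Scheme A**, used if $\gamma=1/(2s)-2$. The sign $H$ is uniform and $\chi_r=\xi_{rj}H$. Put $\lambda=1$.
- **Scheme B**, used otherwise. The $\chi_r$ are independent uniform signs, and
$$E(H\mid\chi)=\tfrac14\operatorname{Im}\prod_r\big(1+\mathrm i\,\xi_{rj}\chi_r/\sqrt R\big).$$
Put $\lambda=1/(4\sqrt R)$. This Riesz-type product has modulus at most $e^{1/2}$, so $|E(H\mid\chi)|\le1/2$.

In both schemes, $H$ is marginally uniform and $E(\chi_r\mid H)=\lambda\xi_{rj}H$. Define
$$g_j=\varepsilon\sum_cH_{cj}\phi_c,\qquad p^{(r)}=1+\frac1{2J}\sum_{c,j}\chi_{cjr}\phi_c,\qquad\varepsilon=\frac{2J\Gamma}{\lambda\sqrt N}.$$
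Each cluster draws its type uniformly and takes the corresponding density, which lies in $[1/2,3/2]$.

Let $\kappa$ be the smallest $d$th power that is at least $IN/(\iota\varepsilon^2)$ in Scheme A, or at least $IN/\iota$ in Scheme B. In both schemes $\varepsilon\to0$. Up to a constant depending on $\iota$, the Hölder norm of $g_j$ is at most $\varepsilon\kappa^s$. This is of order
$$\Gamma^{1-2s}(I/N^\gamma)^s\ \text{ in Scheme A},\qquad\Gamma(I/N^\gamma)^{1/2+s}\ \text{ in Scheme B}.$$
So, for large $I$, the prior is supported on the submodel if $\Gamma$ is small enough. If $\varrho=0$, this holds for every $\Gamma$.

**Part II (Case mix imitates a mean shift).** Reveal to the analyst the sequences, the types and the cell of every individual, and condition on them. Their law does not depend on any parameter, because $\int\phi_c=0$.

Write $\mu_i=D_i\beta+b_i$. After $(H,\chi)$ is integrated out, the likelihood of $(\mu,\xi)$ factorizes over cells. Let $a_i=a(Z_i)\in\mathbb R^J$, and use dots for directional derivatives. We repeatedly use the fact that revealing more variables cannot decrease Fisher information.

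Call a cluster *unique* if no other cluster has its type. This fails with probability at most $\iota$. Consider the direction
$$\dot\mu_i=a_i,\qquad\dot\xi_{r(i)}=-\frac{\sqrt N}\Gamma a_i=-\frac{2J}{\varepsilon\lambda}a_i\qquad\text{for unique clusters }i,\tag{10}$$
where $r(i)$ is the type of $i$ and all other components are zero. We claim that, for large $I$, its expected information is at most $C\iota INE|a_i|^2$.

*Cells with one individual.* Suppose the individual belongs to a unique cluster $i$ of type $r$ and is present in the set of periods $O$. Write $y_j=Y_j-\mu_{ij}$ and $\phi=\phi_c(x)$, and let $\mathsf n$ be the standard normal density. Relative to the uniform law of $x$ on the cell, the joint density is
$$\prod_{j\in O}\big\{\mathsf n(y_j)e^{-\varepsilon^2\phi^2/2}\cosh(\varepsilon\phi y_j)\big\}\cdot\Big\{1+\frac{\lambda\phi}{2J}\sum_{j\in O}\xi_{rj}\tanh(\varepsilon\phi y_j)\Big\}.$$
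The last factor is at least $1/2$ and equals $1+O(\varepsilon|y|)$. The score in direction (10) is therefore
$$(1-\phi^2)\sum_{j\in O}a_{ij}y_j+O\{\varepsilon|a_i|(1+|y|^3)\}.$$
Since $x$ is marginally uniform, the information is at most $C(\iota+\varepsilon^2)|a_i|^2$.

*Cells with $\nu\ge2$ individuals.* Let $S^2$ be the sum of $|a_i|^2$ over the individuals in the cell.

In Scheme A, reveal $H$. The individuals become independent, and the information is at most $CS^2/\varepsilon^2$. A given individual shares its cell with probability at most $JIN/\kappa\le J\iota\varepsilon^2$. Its expected contribution is thus at most $C\iota|a_i|^2$.

In Scheme B, reveal $\chi_{cjr}$ only for the types present in the cell, and keep $H$ hidden. The law of these signs and of the covariates is free of the parameters. Given them, the periods are independent. The period-$j$ outcomes have density
$$\tfrac12(1+\bar H)\mathsf n_++\tfrac12(1-\bar H)\mathsf n_-,\qquad\bar H=\tfrac14\operatorname{Im}\prod_{r\text{ present}}\big(1+\mathrm i\,\xi_{rj}\chi_r/\sqrt R\big).$$
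Here $\mathsf n_\pm$ are products of unit-variance normal densities with means $\mu_{ij}\pm\varepsilon\phi_c(x)$. We have $|\bar H|\le1/2$, and the derivative of $\bar H$ in direction (10) is at most $C\sqrt\nu S/\varepsilon$ in absolute value. The information for $\bar H$ is at most
$$\int(\mathsf n_+-\mathsf n_-)^2/\mathsf n_-\le e^{4\nu\varepsilon^2}-1.$$
The shift of the means has information at most $S^2$. Once $\varepsilon^2\le1/8$, the cell therefore contributes at most
$$C\nu^2e^{4\nu\varepsilon^2}S^2\le Ce^\nu S^2.$$
For a given individual, $\nu-1$ is binomial with mean at most $J\iota$. Hence $E(e^\nu;\nu\ge2)\le C\iota$, and its expected contribution is again at most $C\iota|a_i|^2$.

Summing over at most $JIN$ individuals proves the claim.

Now take $\dot\mu_i=a_i$ for all clusters, and take $\dot\xi$ to be $t$ times its value in (10), with $t\in[0,1]$. This direction is $t$ times (10) plus a pure mean shift. A pure shift $a_i'$ has information at most $N\sum_i|a_i'|^2$. By Minkowski's inequality, the expected information in this direction is at most
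$$(1-t+C_1t\sqrt\iota)^2\,INE|a_i|^2.\tag{11}$$

**Part III (Risk bound).** Let $\beta=\theta v$ and $c=Mv/(v^\top Mv)$. Then $c^\top\beta=\theta$, and the oracle variance is $\sigma_*^2=1/(Iv^\top Mv)$. Give $\theta$ the rescaled cosine-squared density on $|\theta|\le\sqrt L\sigma_*/2$. For any estimator, let $\tilde\theta$ be $c^\top\hat\beta$ clipped to this interval. Then
$$(\tilde\theta-\theta)^2\le\min\{(c^\top\hat\beta-\theta)^2,L\sigma_*^2\}.$$

Write $b_i=\Sigma_b^{1/2}\zeta_i$ with $\zeta_i$ standard normal. Given vectors $w_i=w(Z_i)$, move in the direction $\dot\theta=1$, $\dot\zeta_i=-\Sigma_b^{1/2}w_i$. This gives $a_i=D_iv-\Sigma_bw_i$. Choose $\dot\xi$ as for (11).

We apply the van Trees argument (Gill and Levit, 1995). Let $\mathcal S$ be the directional derivative of the log joint density of $(\theta,\zeta,\xi)$ and the data. Integration by parts gives $E\{(\tilde\theta-\theta)\mathcal S\}=1$. The prior and likelihood scores are orthogonal, so Cauchy–Schwarz yields
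$$\frac1{E(\tilde\theta-\theta)^2}\le\frac{4\pi^2}{L\sigma_*^2}+IE(w_i^\top\Sigma_bw_i)+INE|a_i|^2\Big\{\frac{\pi^2t^2}{\Gamma^2}+(1-t+C_1t\sqrt\iota)^2\Big\}.\tag{12}$$

For the first assertion, take $w_i=V^{-1}D_iv$. Then $a_i=w_i/N$, and
$$E(w_i^\top\Sigma_bw_i)+NE|a_i|^2=v^\top Mv,\qquad NE|a_i|^2\ge\frac{(v^\top Mv)^2}{NE|D_iv|^2}\ge c_1v^\top Mv$$
for some $c_1>0$. Choose $\iota$ with $C_1\sqrt\iota\le1/2$, and then an admissible $\Gamma$. For small $t>0$, the expression in braces in (12) is at most $1-c_2$ with $c_2>0$. Thus
$$\sigma_*^2/E(\tilde\theta-\theta)^2\le4\pi^2/L+1-c_1c_2.$$
Letting $L\to\infty$ proves the assertion.

For the second assertion, take $w_i=0$ and $t=1$. Then (12) gives $1/\mathcal R\le C(\Gamma^{-2}+\iota)/c_0$. When $\varrho=0$, both $\Gamma$ and $\iota$ are arbitrary, so $\mathcal R=\infty$. $\square$

### D. Proof of Theorem 4

**Part I (Pooling hides the case-mix directions).** Take $\phi$ as in Section C with $\iota=1/4$, so that $\int\phi^2\ge1/2$. For a constant $T\ge1$, use $\kappa\asymp Tn^{1/(1+2s)}$ cells, divided into $J$ equal groups $\mathcal C_j$. Let the $H_c$ be uniform signs and the $q_c$ uniform on $[-1/4,1/4]$, all independent. For $\delta\in(0,1/2)$, put
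$$\Psi_j=\sum_{c\in\mathcal C_j}H_c\phi_c,\qquad g_j=\varepsilon\Psi_j,\qquad p_i=1+\sum_cq_c\phi_c+\frac\delta4\sum_j\xi_{ij}\Psi_j.$$
The $\xi_{ij}$ are independent uniform signs, and $\varepsilon$ is a small fixed multiple of $\kappa^{-s}$. Each value of $(q,H)$ defines a law in the submodel.

We show that every function $\hat v$ computed from the pooled records, with $\|\hat v\|\le1$, satisfies
$$E\langle\hat v,\Psi_j\rangle^2\lesssim\delta+T^{-1-2s}+\kappa^{-1}.\tag{13}$$

Condition on the $\xi_{ij}$ and on the group containing each individual. Their law is free of $(q,H)$. In group $j$, an individual of cluster $i$ is drawn from one of the two densities proportional to $1+\sum_cq_c\phi_c\pm\Psi_j/4$, with probabilities $(1\pm\delta\xi_{ij})/2$. The law of the unordered records depends on these labels only through the number of plus labels in each group.

Ehm (1991) shows that a sum of $\nu$ independent Bernoulli$(a_k)$ variables is within total variation distance
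$$\sum_k(a_k-\bar a)^2\big/\{(\nu+1)\bar a(1-\bar a)\}$$
of the Binomial$(\nu,\bar a)$ law. Here this is at most $2\delta^2$. Since $\langle\hat v,\Psi_j\rangle^2\le1$, we may replace all $J$ counts by binomials at a cost of $2J\delta^2$ in (13).

After this replacement, the covariates in group $j$ are i.i.d. with density proportional to $1+\sum_c(q_c+\delta_jH_c)\phi_c$. The number $\delta_j$ is fixed by the conditioning, and $|\delta_j|\le\delta/4$. Reveal every $q_c+\delta_jH_c$. The covariates then carry no further information on $H$, and the $H_c$ are independent given the data.

Let $\hat H_c$ be the posterior mean of $H_c$. If $P_\pm$ are the densities of the data for cell $c$ under $H_c=\pm1$, then
$$E\hat H_c^2=\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\int(\sqrt{P_+}-\sqrt{P_-})^2.$$
The revealed uniform variable contributes at most $2\delta$ to the right side, and each individual in the cell contributes at most $\varepsilon^2$. Averaging over the conditioning gives
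$$E\hat H_c^2\le2\delta+n\varepsilon^2/\kappa\lesssim\delta+T^{-1-2s}.$$
The $\phi_c$ are orthogonal with $\|\phi_c\|^2\le1/\kappa$. Splitting $\Psi_j$ into its posterior mean and a remainder gives $E\langle\hat v,\Psi_j\rangle^2\le\max_cE\hat H_c^2+1/\kappa$. This proves (13).

**Part II (Accurate prediction forces shrinkage).** The assumed prediction bound gives $E\|\hat g_{j'}\|^2\lesssim T^{2s}\varepsilon^2$, with a constant depending on $C_0$. Apply (13) to $\hat g_{j'}/\|\hat g_{j'}\|$ and use Cauchy–Schwarz:
$$E|\langle\hat g_{j'},\Psi_j\rangle|\lesssim\varepsilon\{T^{-1}+T^{2s}(\delta+\kappa^{-1})\}^{1/2}.$$
Choose $T$ large, then $\delta$ small, and then $n$ large. The sum of the left side over $j,j'$ is then at most $\varepsilon/(4J^{3/2})$. Fix a value of $(q,H)$ for which this bound holds conditionally.

For a unit vector $w$, choose $j$ with $|w_j|\ge J^{-1/2}$. Then $|\langle w^\top g,\Psi_j\rangle|\ge\varepsilon/(2J^{3/2})$, so
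$$E|\langle w^\top(\hat g-g),\Psi_j\rangle|\ge\varepsilon/(4J^{3/2}).$$
For a held-out cluster, Jensen's inequality and the orthogonality of the signs $\xi_{ij}$ give
$$E\{w^\top(\hat G_i-G_i)\}^2\ge\frac{\delta^2}{16}E\langle w^\top(\hat g-g),\Psi_j\rangle^2\ge c\,n^{-2s/(1+2s)}.$$

**Part III (Variance inflation).** Since $\beta=0$, all outcomes and adjustments are independent of all sequences. The $D_i$ are independent and centered, so the summands of the estimating function are uncorrelated, including across folds. Also $\bar e_i$ is centered and independent of $\hat G_i-G_i$. Hence
$$E\{(\bar Y_i-\hat G_i)(\bar Y_i-\hat G_i)^\top\}\succeq\{1+cNn^{-2s/(1+2s)}\}\,\mathbf I/N.$$
With $G_i$ in place of $\hat G_i$, this matrix equals $\mathbf I/N$. The theorem follows because $n\le IN$. $\square$
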